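# Iteration Complexity of TD and PPO in RKHS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient steps a temporal-difference (TD) critic needs. The answer is governed by the exponent

$$\alpha=1+\frac2\pi\arccos(c\gamma)\in(1,2),$$

where $\gamma$ is the discount factor and $c$ measures one-step distribution shift ($c=1$ on-policy).

(i) In a reproducing kernel Hilbert space (RKHS) with entropy exponent $\beta$, the best worst-case squared error attainable from $t$ TD semi-gradients has exact order $t^{-\alpha-1/\beta}$.

(ii) For features with condition number $\kappa$, the optimal number of steps is $\kappa^{1/\alpha}(1-c\gamma)^{-1}\log(1/\epsilon)$, up to one logarithm. It is attained by momentum of fractional order $\alpha$, which also works for nonlinear Bellman operators.

(iii) A target network replaces $\alpha$ by $2$ in both statements. The transposed products used by gradient TD give no further gain.

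As a consequence, a matrix-free kernel critic reaches the minimax statistical rate in $O(n^{1/4})$ passes over $n$ transitions. We carry this guarantee through to KL-proximal policy optimization (PPO).

## 1 Introduction

Actor–critic methods usually train the critic by repeated TD semi-gradient steps. With expressive features the problem is badly conditioned, and the number of steps can dominate the cost. For least squares, momentum reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$, and this is optimal. The TD direction is not a gradient, so that theory does not apply.

Zou et al. (2025) propose an RKHS version of the TD iteration as an inversion-free critic for PPO. Their statistical bounds involve two quantities: an entropy exponent $\beta$ and a product $c\gamma<1$. Their Theorem 9 states that a number of steps logarithmic in the sample size suffices. However, on small eigenvalues their iteration contracts only by a factor $1-O(\lambda)$, and the ridge parameter $\lambda$ tends to zero. Geometric convergence alone therefore does not give that count.

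We find the optimal count and show that the same two quantities determine it. Write $\rho=c\gamma$.

| | Earlier guarantee | Optimal with semi-gradients | Optimal with a target network |
|---|---|---|---|
| Squared error after $t$ steps | $O(t^{-1})$ (plain TD) | $\Theta(t^{-\alpha-1/\beta})$ | $\Theta(t^{-2-1/\beta})$ |
| Steps for relative error $\epsilon$ | $O\big(\frac{\kappa}{1-\rho}\log\frac1\epsilon\big)$ | $\tilde\Theta\big(\frac{\kappa^{1/\alpha}}{1-\rho}\log\frac1\epsilon\big)$ | $\tilde\Theta\big(\frac{\sqrt\kappa}{1-\rho}\log\frac1\epsilon\big)$ |

The tilde hides one logarithm that does not involve $\epsilon$. Our contributions are as follows.

- **Acceleration.** We give an explicit momentum rule that interpolates between the optimistic gradient method and Nesterov's method. We also prove that a parameter-free Krylov version of kernel TD attains $t^{-\alpha-1/\beta}$. Neither result assumes reversibility or Bellman completeness.
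- **Optimality.** We prove matching lower bounds on on-policy Markov chains. They cover every deterministic black-box method and every method that stays in the span of its semi-gradients. In particular, a logarithmic number of steps cannot give polynomially small error, even with exact expectations.
- **Target networks and traces.** Freezing the target gives a polynomial speed-up over every semi-gradient method, even on-policy, where TD is stable. Eligibility traces also improve the exponent, by an amount that we compute.
- **Samples and policies.** The accelerated critic keeps the minimax statistical rate and yields a global guarantee for PPO.

## 2 Related Studies

Linear TD was analyzed by Tsitsiklis and Van Roy (1997), and the dimension-free $O(1/t)$ bound is in Bhandari et al. (2018). The closest complexity result is that of Li et al. (2023), building on Kotsalis et al. (2022). They obtain $O(\kappa(1-\gamma)^{-1}\log(1/\epsilon))$ steps and a lower bound $\Omega((1-\gamma)^{-1}\log(1/\epsilon))$ for span methods. Ji et al. (2026) also treat TD as a strongly monotone equation. Our results close the gap in $\kappa$. Goyal and Grand-Clément (2023) and Akian et al. (2022) study acceleration in the horizon for value iteration. Frozen targets appear in Nedić and Bertsekas (2003) and Lee and He (2019), and gradient TD is due to Sutton et al. (2009).

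Bounding Krylov methods through conformal maps of the numerical range is classical (Eiermann, 1993; Beckermann, 2005). Azizian et al. (2020) use spectral shapes to accelerate games. For *linear* problems, an upper bound with exponent $1/\alpha$ can be derived from that theory once the numerical range is identified. We also borrow the corner version of Markov's inequality (Szegő, 1925), deflation for compact operators (Nevanlinna, 1993; Moret, 1997), and the resisting oracle of Nemirovsky (1992). For regression, conjugate gradients are known to gain from eigenvalue decay (Velikanov and Yarotsky, 2024). Krylov features for policy evaluation go back to Parr et al. (2007).

Our momentum rule is a discrete version of Bode's (1945) constant-phase loop. We analyze it by a small-gain argument, in the spirit of Lessard et al. (2016). The nearest algorithm is the corner gradient descent of Yarotsky (2025). It treats symmetric problems, where gradient noise limits the fractional order. Here the limit comes from bootstrapping and is present without noise.

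Minimax rates for exactly solved kernel least-squares TD are due to Duan et al. (2024). Our actor analysis follows Lan (2023) and Xiao (2022). We adopt the setting of Zou et al. (2025) but use none of their theorems.

## 3 Preliminaries

***Markov Decision Process.*** Fix a policy and write $\omega=(s,a)$. Let $P$ be the one-step expectation operator on functions of $\omega$, so that the action-value function solves $Q=r+\gamma PQ$. A sample is a transition $(\omega_0,\omega_1)$ with $\omega_0\sim\nu$. The norm of $L_2(\nu)$ is $\|\cdot\|_\nu$.

**Assumption 1.** The law of $\omega_1$ is at most $c^2\nu$, and $\rho=c\gamma\in(0,1)$.

This follows from Assumption 6 of Zou et al. (2025). By Jensen's inequality it gives $\|\gamma Pf\|_\nu\le\rho\|f\|_\nu$. We call a problem *on-policy* if $\nu$ is stationary, and then take $\rho=\gamma$.

***RKHS.*** Let $\mathcal H$ be a separable RKHS with measurable kernel $K$.

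**Assumption 2.** $K(\omega,\omega)\le1$ for all $\omega$, and $Q\in\mathcal H$.

Let $\Phi:\mathcal H\to L_2(\nu)$ be the inclusion. Put $\Sigma=\Phi^*\Phi$ and $\Sigma_\times=\Phi^*P\Phi$. We say that the *condition number is at most $\kappa$* if the spectrum of $\Sigma$ lies in a known interval $[L/\kappa,L]$.

***Covering Number.*** In infinite dimensions we use entropy in place of a condition number.

**Assumption 3.** There are $C_0>0$ and $\beta\in(0,1)$ such that, for every $u>0$, the unit ball of $\mathcal H$ can be covered by at most $\exp(C_0u^{-2\beta})$ sup-norm balls of radius $u$.

Throughout, $C$ denotes a constant that depends only on $C_0$, $\beta$ and an upper bound for $1/(1-\rho)$.

## 4 Policy Evaluation

We first describe the computational model, then give two algorithms and their rates, and finally prove optimality. All proofs are in the appendix.

### 4.1 Optimization Formulation

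The expected semi-gradient is

$$F(f)=\mathbb E\big[(f(\omega_0)-r(\omega_0)-\gamma f(\omega_1))K(\omega_0,\cdot)\big]=Af-b,$$

where $A=\Sigma-\gamma\Sigma_\times$ and $b=AQ$. Its average over $n$ independent samples is $\hat F(f)=\hat Af-\hat b$. The kernel TD iteration of Zou et al. (2025) is $f\leftarrow f-\eta(\hat F(f)+\lambda f)$.

**Definition 4.** The *semi-gradient oracle* answers a query $f$ with $F(f)$. The *target oracle* answers $(f,g)$ with $\Sigma f-\gamma\Sigma_\times g-b$. The *full oracle* answers $f$ with $b$, $\Sigma f$, $\Sigma_\times f$ and $\Sigma_\times^*f$. A *method* is either of the following.

1. A deterministic algorithm that works with parameter vectors $\theta$ in a Hilbert space, where $f=\langle\theta,\phi(\cdot)\rangle$, and has no access to the feature map $\phi$ except through the oracle.
2. Any rule, possibly randomized or informed of the whole problem, whose queries and output lie in the span of earlier answers.

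Semi-gradient methods include arbitrary step sizes, weight decay, momentum, extragradient steps and Anderson acceleration. The full oracle also implements target networks, gradient TD and on-policy residual gradients. Solvers that read entries of a Gram matrix are outside the model.

The exponent $\alpha$ has a geometric origin. For complex-valued $f$,

$$\big|\langle Af,f\rangle_{\mathcal H}-\|f\|_\nu^2\big|\le\rho\|f\|_\nu^2 .$$

The numerical range of $A$ therefore lies in the sector

$$\mathbb S=\{z:|\arg z|\le\varphi\}\cup\{0\},\qquad\varphi=\arcsin\rho .$$

The exterior angle of this sector is $\alpha\pi$, where

$$\alpha=\alpha(\rho)=2-\frac{2\varphi}{\pi}=1+\frac2\pi\arccos\rho .$$

Near such a corner, polynomials of degree $t$ can resolve distances of order $t^{-\alpha}$.

### 4.2 Accelerated Kernel Temporal-Difference Learning

Suppose $\Sigma\preceq LI$. Define coefficients $G_j$ by

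$$G(w)=\sum_{j\ge1}G_jw^j=\frac{w(2-w)}{4L(1-w)^\alpha}.$$

For a damping parameter $\delta$, *fractional TD* is

$$f_0=0,\qquad f_t=-\sum_{j=1}^tG_j(1-\delta)^jF(f_{t-j}).\tag{1}$$

Its endpoints are familiar. Take $\delta=0$ and $\eta=1/(4L)$. For $\alpha=1$, (1) is the optimistic update

$$f_{t+1}=f_t-\eta\big(2F(f_t)-F(f_{t-1})\big).$$

For $\alpha=2$, it is Nesterov's recursion with unit momentum,

$$f_{t+1}=2\big(f_t-\eta F(f_t)\big)-\big(f_{t-1}-\eta F(f_{t-1})\big).$$

The coefficients in (1) are fixed in advance. To exploit eigenvalue decay as well, we let the problem choose them.

**Algorithm 1: Krylov kernel TD**

1. **Require:** an oracle $F$, a ridge parameter $\lambda\ge0$, and $t\ge1$.
2. Set $b=-F(0)$ and $v_1=b/\|b\|_{\mathcal H}$. If $b=0$, return $0$.
3. For $i=1,\dots,t$, compute $y_i=F(v_i)+b+\lambda v_i$. Let $v_{i+1}$ be the normalized component of $y_i$ orthogonal to $v_1,\dots,v_i$. If this component vanishes, replace $t$ by $i$ and leave the loop.
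4. Solve $\sum_{j\le t}\langle y_j,v_i\rangle_{\mathcal H}\,x_j=\langle b,v_i\rangle_{\mathcal H}$ for $i\le t$. Return $f_t=\sum_{j\le t}x_jv_j$.

This is Arnoldi's method (Saad, 1981), or equivalently least-squares TD with the observed semi-gradients as features. It uses at most $t+1$ oracle calls and one $t\times t$ linear system. It needs no knowledge of $\rho$ or $\beta$.

### 4.3 Convergence Analysis of Accelerated Kernel TD

The first guarantee does not need linearity. Let

$$F(f)=\Phi^*(\Phi f-\mathcal Tf),\qquad\|\mathcal Tf-\mathcal Tg\|_\nu\le\rho\|f-g\|_\nu.\tag{2}$$

Policy evaluation has $\mathcal Tf=r+\gamma Pf$. Condition (2) also holds with $\rho=\gamma$ for optimal stopping under the stationary distribution (Tsitsiklis and Van Roy, 1999). It holds for Q-learning whenever the optimality operator contracts in this norm.

**Theorem 5.** Suppose (2) holds with $\rho\in(0,1)$, and $\Sigma\preceq LI$.

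(a) Let $0<\delta\le1/2$ and $\lambda=4L\delta^\alpha/(1-\delta^2)$. The equation $F(f)+\lambda f=0$ has a unique solution $f^\lambda$, and (1) satisfies

$$\|f_t-f^\lambda\|_\nu\le\frac{104}{\rho\,\delta^2}\,e^{-\delta t/2}\|f^\lambda\|_\nu .$$

(b) Suppose the condition number is at most $\kappa$, and let $f^*$ be the zero of $F$. For $\epsilon\le1/2$, restarting (1) gives $\|f-f^*\|_\nu\le\epsilon\|f^*\|_\nu$ after

$$O\Big(\frac{\kappa^{1/\alpha}}{1-\rho}\,\log\frac{\kappa}{\rho(1-\rho)}\,\log\frac1\epsilon\Big)$$

semi-gradient evaluations. The implied constant is absolute.

For policy evaluation, the exponents coming from the corner and from the entropy add.

**Theorem 6.** Under Assumptions 1–3, Algorithm 1 with $\lambda=0$ satisfies

$$\|f_t-Q\|_\nu^2\le C\,t^{-\alpha-1/\beta}\|Q\|_{\mathcal H}^2 .$$

The difficulty is that $A$ may be far from normal, so its eigenvalues alone do not control polynomials in $A$. The proof combines the numerical range with a determinant bound on the resolvent. It also applies to sample averages.

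**Theorem 7.** Under Assumptions 1–3, run Algorithm 1 on $\hat F$ with

$$\lambda=n^{-\frac1{1+\beta}},\qquad t=\Big\lceil n^{\frac{\beta}{(1+\beta)(1+\alpha\beta)}}\Big\rceil\le\lceil n^{1/4}\rceil .$$

For every $\zeta\in(0,1)$, with probability at least $1-\zeta-Cn^{-\beta/4}$,

$$\|f_t-Q\|_\nu^2\le C\zeta^{-1}n^{-\frac1{1+\beta}}\|Q\|_{\mathcal H}^2 .$$

This is the minimax rate for the entropy class. The $O(1/t)$ guarantee for plain TD reaches it after $n^{1/(1+\beta)}$ steps. Substituting the Sobolev entropy estimate of Birman and Solomjak (1967) gives the following cases.

**Corollary 8.** With finitely many actions, the following numbers of passes suffice in Theorem 7.

- **Sobolev:** for smoothness $m>d/2$ on a compact smooth $d$-dimensional domain, $\beta=d/(2m)$ and $t\asymp n^{\frac{2md}{(2m+d)(2m+\alpha d)}}$.
- **NTK:** the two-layer ReLU tangent kernel with bias on the unit sphere of $\mathbb R^d$, $d\ge2$, has Sobolev order $d/2$ (Geifman et al., 2020). Hence $\beta=(d-1)/d$ and $t\asymp n^{\frac{d(d-1)}{(2d-1)(d+\alpha(d-1))}}$.

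### 4.4 Lower Bounds and Target Networks

The exponent $\alpha$ cannot be improved.

**Theorem 9.** Let $\gamma\in(0,1)$ and $\alpha=\alpha(\gamma)$. Consider any method that makes $t\ge1$ semi-gradient queries and returns $\hat f$.

(a) For every $\beta\in(0,1)$ and $C_0>0$, there is an on-policy problem satisfying Assumptions 1–3, with $\|Q\|_{\mathcal H}=1$, on which

$$\|\hat f-Q\|_\nu^2\ge C^{-1}t^{-\alpha-1/\beta}.$$

The kernel and the Markov chain do not depend on $t$ or on the method.

(b) For every $\kappa\ge1$, there is an on-policy problem with $Q\neq0$ and condition number at most $\kappa$ on which

$$\|\hat f-Q\|_\nu\ge\frac12\Big(\frac{v-1}{v+1}\Big)^t\|Q\|_\nu,\qquad v=\Big(\kappa\,\frac{1+\gamma}{1-\gamma}\Big)^{1/\alpha}.$$

Since $\alpha-1\le\sqrt{1-\gamma}$, we have $(1-\gamma)^{-1/\alpha}\ge\frac13(1-\gamma)^{-1}$. For $\kappa\ge2$ and $\epsilon\le1/4$, part (b) thus forces $\Omega(\kappa^{1/\alpha}(1-\gamma)^{-1}\log(1/\epsilon))$ queries. As $\gamma\to0$, it recovers the classical bound for quadratic minimization.

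Evaluating the prediction and the bootstrap target at different points removes the corner obstruction.

**Theorem 10.** (a) Under Assumptions 1–3, $t$ calls to the target oracle suffice for squared error $Ct^{-2-1/\beta}\|Q\|_{\mathcal H}^2$. Under Assumptions 1–2 and condition number at most $\kappa$, relative error $\epsilon\le1/2$ is reached in

$$O\Big(\frac{\sqrt\kappa}{1-\rho}\log\frac2{1-\rho}\log\frac1\epsilon\Big)$$

calls.

(b) For methods making $t$ calls to the full oracle, Theorem 9(a) holds with $2$ in place of $\alpha$. Theorem 9(b) holds in the form

$$\|\hat f-Q\|_\nu\ge\frac1{2\sqrt\kappa}\Big(\frac{v-1}{v+1}\Big)^t\|Q\|_\nu,\qquad v=\sqrt\kappa\,\frac{1+\gamma}{1-\gamma}.$$

For $\kappa\ge2$ and $\epsilon\le1/(4\kappa)$, the last bound forces $\Omega(\sqrt\kappa(1-\gamma)^{-1}\log(1/\epsilon))$ calls. The costs of conditioning and of the horizon therefore multiply, even with transposed products.

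Eligibility traces lie between the two regimes. For a trace parameter $\vartheta\in[0,1)$, the expected on-policy update is

$$F_\vartheta(f)=\Phi^*(I-\vartheta\gamma P)^{-1}(f-r-\gamma Pf).$$

**Corollary 11.** For on-policy evaluation with the oracle $F_\vartheta$, rescaled by a known positive constant, Theorems 5, 6 and 9 hold with $\rho$ (and $\gamma$ in the bounds of Theorem 9) replaced by

$$\rho_\vartheta=\frac{\gamma(1-\vartheta)}{1-\vartheta\gamma^2}.$$

Zou et al. (2025) compare one-step TD with a trace-based critic at $\gamma=0.99$ and $\vartheta=0.95$. At these values $\alpha$ is about $1.09$ for one-step TD and $1.49$ with traces, against $2$ with a target network.

## 5 Policy Improvement

We now use Algorithm 1 as the critic in a KL-proximal actor.

### 5.1 Natural Policy Gradient with an Accelerated Critic

Let the action set $\mathcal A$ be finite and $r\in[0,1]$. Assume that $P(\cdot\mid s,a)\le c^2\mu_0$ for a sampling distribution $\mu_0$ with $0<c\gamma<1$. Assume also that $R=\sup_\pi\|Q^\pi\|_{\mathcal H}<\infty$, which follows from Assumption 2 of Zou et al. (2025).

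Fix an accuracy $\epsilon$, put $\iota=1/\log(1/\epsilon)$, and start from the uniform policy $\pi^0$. Iteration $k$ has three steps.

1. Draw $n$ fresh transitions with $s_0\sim\mu_0$, $a_0\sim(1-\iota)\pi^k+\iota\,\mathrm{Unif}(\mathcal A)$ and $a_1\sim\pi^k$.
2. Compute $f^{(k)}$ as in Theorem 7 and clip it to $[0,(1-\gamma)^{-1}]$.
3. Set $\pi^{k+1}\propto\pi^k\exp(\gamma^{-k-1}f^{(k)})$.

### 5.2 Global Convergence of NPG

Following Zou et al. (2025), we measure performance under a stationary state distribution $\nu^*$ of an optimal policy $\pi^*$.

**Theorem 12.** Suppose the conditions above and Assumptions 2–3 hold, and let $\alpha=\alpha(c\gamma)$. For sufficiently small $\epsilon$, after $k^*=O(\log(1/\epsilon))$ iterations we have $\mathbb E_{\nu^*}[V^{\pi^*}-V^{\pi^{k^*}}]\le\epsilon$ with probability at least $0.9$. The totals required are

$$\tilde O\big(\epsilon^{-2-2\beta}\big)\ \text{transitions}\qquad\text{and}\qquad\tilde O\big(\epsilon^{-\frac{2\beta}{1+\alpha\beta}}\big)\ \text{semi-gradient evaluations}.$$

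Here $\tilde O$ hides powers of $\log(1/\epsilon)$ and constants depending on $c,\gamma,C_0,\beta,R,|\mathcal A|$.

The second exponent is below $1$ for every $\beta<1$.

## 6 Conclusions

The angle $\arcsin(c\gamma)$ determines how far TD can be accelerated. Kernel entropy adds $1/\beta$ to the convergence exponent, traces narrow the angle, and a target network removes its effect on the exponent.

The results assume exact arithmetic. The lower bounds concern policy evaluation with exact expectations, and they do not cover randomized algorithms that leave the span of their answers. One logarithmic factor separates the bounds stated in terms of $\kappa$.

# Appendix

Hilbert spaces are complexified where needed. Complex powers use the principal branch.

## A Proof of Theorem 5

**Lemma 13.** For $0\le\sigma\le L$, the function $H_\sigma=\sigma G/(1+\sigma G)$ is analytic in the unit disc, and $|H_\sigma(w)|\le|w|/\rho$.

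*Proof.* Assume $\sigma>0$. By conjugate symmetry it suffices to examine boundary points $w=e^{i\theta}$ with $0<\theta\le\pi$. There

$$\arg G=\frac{\alpha\pi}2+\Big(1-\frac\alpha2\Big)\theta-\chi,\qquad\chi=\arctan\frac{\sin\theta}{2-\cos\theta}\in[0,\pi/6].$$

Suppose first that $\theta\le\pi/3$. Then $2-\cos\theta\le1+\cos\theta$, so $\chi\ge\theta/2$. Hence $0<\arg G\le\alpha\pi/2=\pi-\varphi$. The distance from $-1$ to $\{|\arg z|\le\pi-\varphi\}$ is $\sin\varphi=\rho$. Therefore

$$|H_\sigma|=|1+1/(\sigma G)|^{-1}\le1/\rho.$$

Suppose next that $\theta\ge\pi/3$. Then $|1-w|\ge1$, so $|2-w|\le2|1-w|^\alpha$. This gives $|\sigma G|\le1/2$ and $|H_\sigma|\le1$.

On a small arc $|1-w|=\varepsilon$ inside the disc, $|\arg G|\le\alpha\pi/2+O(\varepsilon)<\pi$. Thus $1+\sigma G$ avoids $(-\infty,0]$ on the boundary of $\{|w|<1,\ |1-w|>\varepsilon\}$. By the argument principle it has no zero inside. Letting $\varepsilon\to0$ proves analyticity.

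The function $H_\sigma$ is continuous on the closed disc, with $H_\sigma(1)=1$ and $H_\sigma(0)=0$. The maximum principle and Schwarz's lemma finish the proof. ∎

*Proof of (a).* The map $f\mapsto(\Sigma+\lambda I)^{-1}\Phi^*\mathcal Tf$ is a $\rho$-contraction for the norm

$$\|f\|_{[\lambda]}^2=\|f\|_\nu^2+\lambda\|f\|_{\mathcal H}^2.$$

Its unique fixed point is $f^\lambda$.

Put $q=1-\delta$, so that $\lambda G(q)=1$. Let $e_t=f_t-f^\lambda$ and $u_t=\mathcal Tf_t-\mathcal Tf^\lambda$. Then

$$F(f_t)=\Sigma e_t-\Phi^*u_t-\lambda f^\lambda,\qquad\|u_t\|_\nu\le\rho\|e_t\|_\nu.$$

Introduce the formal series $e(w)=\sum_te_t(w/q)^t$ and $u(w)=\sum_tu_t(w/q)^t$. Recursion (1) becomes

$$(I+G\Sigma)e=G\Phi^*u-mf^\lambda,\qquad m(w)=\frac{1-\lambda G(w)}{1-w/q}.$$

The singularity of $m$ at $q$ is removable. With $\Sigma'=\Phi\Phi^*$, it follows that

$$\Phi e=G\Sigma'(I+G\Sigma')^{-1}u-m\,(I+G\Sigma')^{-1}\Phi f^\lambda.\tag{3}$$

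Work on the circle $|w|=R_0:=1-\delta/2$. By Lemma 13 and the spectral theorem,

$$\|G\Sigma'(I+G\Sigma')^{-1}\|\le R_0/\rho,\qquad\|(I+G\Sigma')^{-1}\|\le2/\rho.$$

On this circle $|\lambda G|\le12/q$ and $|1-w/q|\ge\delta/(2q)$, so $|m|\le26/\delta$.

Fix $T$ and set $N_T^2=\sum_{t\le T}\|e_t\|_\nu^2(R_0/q)^{2t}$. Truncating $u$ at degree $T$ leaves the coefficients of degree at most $T$ on the right of (3) unchanged, and makes that side analytic in the disc. Parseval's identity gives

$$N_T\le R_0N_T+\frac{52}{\rho\delta}\|f^\lambda\|_\nu .$$

Hence $N_T\le104\rho^{-1}\delta^{-2}\|f^\lambda\|_\nu$. Since $q/R_0\le e^{-\delta/2}$, part (a) follows.

*Proof of (b).* The same contraction with $\lambda=0$ gives a unique zero $f^*$. By (2),

$$(1-\rho)\|f^\lambda-f^*\|_\nu^2\le\langle F(f^\lambda),f^\lambda-f^*\rangle_{\mathcal H}=-\lambda\langle f^\lambda,f^\lambda-f^*\rangle_{\mathcal H}\le\frac\lambda4\|f^*\|_{\mathcal H}^2 .$$

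Choose $\delta^\alpha=(1-\rho)/(32\kappa)$. Using $\|f^*\|_{\mathcal H}^2\le\kappa\|f^*\|_\nu^2/L$, we get $\|f^\lambda-f^*\|_\nu\le\|f^*\|_\nu/4$.

By (a), $t=\lceil2\delta^{-1}\log(520\rho^{-1}\delta^{-2})\rceil$ steps then give $\|f_t-f^*\|_\nu\le\|f^*\|_\nu/2$. The translated oracle $F(f_t+\cdot)$ again satisfies (2). Restart $\lceil\log_2(1/\epsilon)\rceil$ times, and note that $\delta^{-1}\le32\kappa^{1/\alpha}/(1-\rho)$. ∎

## B Proof of Theorem 6

In this section we allow $\rho=0$. We use three published inequalities.

First, if $B$ is a bounded operator with numerical range $W(B)$ and $h$ is entire, then

$$\|h(B)\|\le(1+\sqrt2)\sup_{W(B)}|h|\tag{4}$$

(Crouzeix and Palencia, 2017).

Next, let $A$ be trace class, with singular values $s_j$ and eigenvalues $z_j$ counted with algebraic multiplicity. For $x\ge0$ and nonzero $u$ outside the spectrum,

$$\prod_j(1+x|z_j|)\le\prod_j(1+xs_j),\qquad\|(uI-A)^{-1}\|\le\frac{\prod_j(1+s_j/|u|)}{|u|\prod_j|1-z_j/u|}.\tag{5}$$

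These are Weyl's inequality and the determinant bound on the resolvent (Gohberg and Krein, 1969, Section II.3 and Theorem V.5.1).

**Lemma 14.** The entire function $\mathcal E(z)=24\sum_{j\ge0}(-z)^j/\Gamma(\alpha j+5)$ satisfies $\mathcal E(0)=1$ and

$$|\mathcal E(z)|\le2e^{2|z|^{1/\alpha}}\ \text{ on }\mathbb C,\qquad|\mathcal E(z)|\le\frac{66}{1+|z|}\ \text{ on }\mathbb S.$$

*Proof.* For $x,y\ge0$ we have $\Gamma(x+5)\ge24\,\Gamma(x+1)\ge24(2y)^xe^{-2y}$. Taking $x=\alpha j$ and $y=|z|^{1/\alpha}$ gives the first bound.

For $|z|<1$, expanding a geometric series and using $\frac1{2\pi i}\int_{\operatorname{Re}s=1}e^ss^{-x}ds=1/\Gamma(x)$ gives

$$\mathcal E(z)=\frac{24}{2\pi i}\int_{\operatorname{Re}s=1}\frac{e^ss^{\alpha-5}}{s^\alpha+z}\,ds.$$

On this line $|\arg s|=\pi/2-\psi$, where $\sin\psi=1/|s|$. For $z\in\mathbb S$, the angle between $s^\alpha$ and $z$ is at most $\pi-\psi$. Hence

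$$|s^\alpha+z|\ge(|s|^\alpha+|z|)\sin(\psi/2)\ge\frac{1+|z|}{2|s|}.$$

The integral is analytic off the curve $\{-s^\alpha:\operatorname{Re}s=1\}$, which does not meet $\mathbb S$. The identity therefore extends to $\mathbb S$. Since $|s|^{\alpha-4}\le|s|^{-2}$, its right side is at most $24e/(1+|z|)$ in modulus. ∎

**Lemma 15.** Let $A$ be a trace-class operator on a real Hilbert space, let $\lambda\ge0$, and suppose $B=A+\lambda I$ has $W(B)\subset\mathbb S$. Let $\mu>0$ with $\mu\ge2\lambda$, and let $k\ge1$ be an integer with $k\ge\sum_j\log(1+s_j/\mu)$. There is a real polynomial $p$ of degree at most $73k/\cos\varphi$ such that

$$p(0)=1,\qquad\|p(B)\|\le161,\qquad\|Bp(B)\|\le161\,\mu k^{-\alpha}.$$

*Proof.* **Removing large eigenvalues.** Define the real polynomial

$$D(z)=\prod_{|z_j|>\mu}\Big(1-\frac z{z_j+\lambda}\Big).$$

By Weyl's inequality it has at most $2k$ factors. Each has $|z_j+\lambda|\ge\mu/2$, so $|D(z)|\le e^{4k|z|/\mu}$.

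Let $|u|=2\mu$. For $|z_j|>\mu$,

$$\frac{|1-(u+\lambda)/(z_j+\lambda)|}{|1-z_j/u|}=\frac{2\mu}{|z_j+\lambda|}\le4\le(1+|z_j|/\mu)^2.$$

For $|z_j|\le\mu$, we have $|1-z_j/u|^{-1}\le1+|z_j|/\mu$. Thus (5) gives

$$\|D(u+\lambda)(uI-A)^{-1}\|\le\frac{e^{3k}}{2\mu}.$$

The zeros of $D$ cancel all poles of the resolvent in $|u|>\mu$. The bound therefore holds on the whole circle, and the Cauchy integral for $D(B)B^j$ can be contracted to it. We obtain

$$\|D(B)B^j\|\le e^{3k}(3\mu)^j\qquad(j\ge0).\tag{6}$$

**Resolving the corner.** Put

$$g(z)=\exp\Big(-\frac{4kz}{\mu\cos\varphi}\Big)\,\mathcal E(k^\alpha z/\mu),\qquad h=Dg.$$

On $\mathbb S$ the exponential compensates the growth of $D$, so $|h(z)|\le66/(1+k^\alpha|z|/\mu)$. By (4),

$$\|h(B)\|\le160,\qquad\|Bh(B)\|\le160\,\mu k^{-\alpha}.$$

**Truncating.** On $|z|=6\mu$, Lemma 14 gives $|g|\le2e^{36k/\cos\varphi}$. The Taylor coefficients of $g$ therefore satisfy $|g_j|\le2e^{36k/\cos\varphi}(6\mu)^{-j}$.

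Let $N=\lceil70k/\cos\varphi\rceil$ and $p(z)=D(z)\sum_{j\le N}g_jz^j$. By (6), for $i=0,1$,

$$\|B^i(h-p)(B)\|\le2e^{39k/\cos\varphi}(3\mu)^i2^{-N}\le6\mu^ie^{-9k}\le\mu^ik^{-2}.$$

This proves the lemma. ∎

**Lemma 16.** Under Assumption 3, the covariance operator of any probability measure $\nu'$ has eigenvalues $\sigma_j\le Cj^{-1/\beta}$. If $|\langle Af,g\rangle_{\mathcal H}|\le3\|f\|_{\nu'}\|g\|_{\nu'}$ for all $f,g$, then $s_j(A)\le Cj^{-1/\beta}$.

*Proof.* The image of the unit ball in $L_2(\nu')$ contains a $j$-dimensional ball of radius $\sqrt{\sigma_j}$. Covering it at half that radius takes at least $2^j$ balls. Hence $j\log2\le C_0(\sigma_j/4)^{-\beta}$.

Let $\Pi$ project onto the orthogonal complement of the first $j-1$ eigenvectors. Then $\|\Pi A\Pi\|\le3\sigma_j$, and $A-\Pi A\Pi$ has rank at most $2j-2$. Thus $s_{2j-1}(A)\le3\sigma_j$. ∎

**Proposition 17.** Suppose $s_j(A)\le Cj^{-1/\beta}$ and

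$$B=A+\lambda I=\Psi^*(I-U)\Psi,\qquad\|U\|\le\rho<1,$$

where $\Psi$ is a bounded operator and $\lambda\ge0$. Let $b=Bf^*$. Algorithm 1, applied to $F(f)=Af-b$ with ridge parameter $\lambda$, satisfies

$$\|\Psi(f_t-f^*)\|^2\le C\,(t^{-1/\beta}+\lambda)\,t^{-\alpha(\rho)}\|f^*\|_{\mathcal H}^2 .$$

*Proof.* The factorization gives $W(B)\subset\mathbb S$. For real $f,g$ it also gives

$$\langle Bf,f\rangle\ge(1-\rho)\|\Psi f\|^2,\qquad|\langle Bf,g\rangle|\le2\|\Psi f\|\|\Psi g\|.$$

Let $\mathcal K_t=\operatorname{span}(b,\dots,B^{t-1}b)$. It lies in the range of $\Psi^*$, on which $\Psi$ is injective. The system in Algorithm 1 is therefore uniquely solvable.

Its solution satisfies $B(f_t-f^*)\perp\mathcal K_t$. For every $f\in\mathcal K_t$, this gives $\langle B(f_t-f^*),f_t-f^*\rangle=\langle B(f_t-f^*),f-f^*\rangle$, and so

$$\|\Psi(f_t-f^*)\|\le\frac2{1-\rho}\|\Psi(f-f^*)\|.\tag{7}$$

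Put $k=\lfloor t\cos\varphi/73\rfloor$. If $k=0$, take $f=0$ in (7). Otherwise, comparison with an integral gives $\sum_j\log(1+s_j/\mu)\le C\mu^{-\beta}$. Lemma 15 therefore applies with $\mu=\max\{2\lambda,(C/k)^{1/\beta}\}$. Take $f=f^*-p(B)f^*\in\mathcal K_t$ in (7), and use

$$(1-\rho)\|\Psi p(B)f^*\|^2\le\|Bp(B)\|\,\|p(B)\|\,\|f^*\|_{\mathcal H}^2\le161^2\mu k^{-\alpha}\|f^*\|_{\mathcal H}^2.\qquad∎$$

Theorem 6 follows from Lemma 16 and Proposition 17 with $\lambda=0$, $\Psi=\Phi$, $U=\gamma P$ and $f^*=Q$. ∎

## C Proof of Theorem 7

Put $\Psi=(\Sigma+\lambda I)^{1/2}$, $W=\Psi^{-1}\Sigma\Psi^{-1}$ and $\xi_j=\Psi^{-1}K(\omega_j,\cdot)$ for $j=0,1$. Then $\|\xi_j\|^2\le1/\lambda$ and $W\preceq I$. Lemma 16 gives $\operatorname{tr}W\le C\lambda^{-\beta}=Cn\lambda$.

**The empirical sector.** The operator $E=\Psi^{-1}(\hat A-A)\Psi^{-1}$ is an average of $n$ independent copies of $Y-\mathbb EY$, where $Y=\xi_0\otimes(\xi_0-\gamma\xi_1)$. By Assumption 1, both $\mathbb EYY^*$ and $\mathbb EY^*Y$ are at most $4W/\lambda$.

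Let $X$ be the self-adjoint dilation of $Y-\mathbb EY$. Then $\|X\|\le4/\lambda$ and $\mathbb EX^2\preceq4\operatorname{diag}(W,W)/\lambda$. Expand the trace of the fourth power of the average. Terms in which an index occurs once have mean zero, and $\operatorname{tr}(X_1X_2X_1X_2)\le\operatorname{tr}(X_1^2X_2^2)$. Therefore

$$\mathbb E\|E\|^4\le\frac{3\operatorname{tr}[(\mathbb EX^2)^2]}{n^2}+\frac{\mathbb E\operatorname{tr}X^4}{n^3}\le\frac{96\operatorname{tr}W}{(n\lambda)^2}+\frac{128\operatorname{tr}W}{(n\lambda)^3}\le\frac C{n\lambda}.$$

Thus $\|E\|\le1/\log n$ outside an event of probability $Cn^{-\beta/4}$. When this holds,

$$B=\hat A+\lambda I=\Psi(I-U)\Psi,\qquad U=\gamma\Psi^{-1}\Sigma_\times\Psi^{-1}-E,\qquad\|U\|\le\rho_n:=\rho+\frac1{\log n}.$$

By enlarging $C$ in the probability bound, we may assume $\rho_n\le(1+\rho)/2$.

**Statistical error.** Let $\hat Q=B^{-1}\hat b$ and $\varepsilon=r(\omega_0)+\gamma Q(\omega_1)-Q(\omega_0)$. Then $\mathbb E[\varepsilon\mid\omega_0]=0$ and $|\varepsilon|\le2\|Q\|_{\mathcal H}$. The sample mean $Z$ of $\varepsilon\xi_0$ satisfies

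$$\mathbb E\|Z\|^2\le4\|Q\|_{\mathcal H}^2\operatorname{tr}W/n\le C\lambda\|Q\|_{\mathcal H}^2.$$

Since $B(\hat Q-Q)=\Psi Z-\lambda Q$, we have

$$(1-\rho_n)\|\Psi(\hat Q-Q)\|\le\|Z\|+\sqrt\lambda\,\|Q\|_{\mathcal H}.$$

By Markov's inequality, outside a further event of probability $\zeta$,

$$\|\Psi(\hat Q-Q)\|^2\le C\zeta^{-1}\lambda\|Q\|_{\mathcal H}^2,\qquad\text{and hence}\qquad\|\hat Q\|_{\mathcal H}^2\le C\zeta^{-1}\|Q\|_{\mathcal H}^2.$$

**Optimization error.** Lemma 16 applies to $\hat A$, with $\nu'$ the empirical measure of all $2n$ observed points. We have $\alpha(\rho)-\alpha(\rho_n)\le C/\log n$ and $t\le n$, so $t^{-\alpha(\rho_n)}\le Ct^{-\alpha}$. The choice of $t$ ensures $t^{-\alpha-1/\beta}\le\lambda$. Proposition 17 now gives

$$\|\Psi(f_t-\hat Q)\|^2\le C\lambda\|\hat Q\|_{\mathcal H}^2.$$

Combine the two errors and use $\|f\|_\nu\le\|\Psi f\|$. Finally, $t\le\lceil n^{1/4}\rceil$ because $(1+\beta)(1+\alpha\beta)\ge4\beta$. ∎

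## D Proof of Theorem 9

All instances have one action. Given the chain and $Q$, we define $r=Q-\gamma PQ$.

### D.1 Reduction to polynomials

**Lemma 18.** Suppose $\{0\}=V_0\subset V_1\subset\cdots$ are finite-dimensional subspaces such that answers to queries in $V_i$ lie in $V_{i+1}$. Pad the parameter space with an orthogonal summand $\mathbb R^{t+1}$ on which $\Sigma$ and $\Sigma_\times$ are multiples of the identity and $Q$ has no component. For every method with $t$ queries, some orthogonal change of the features forces $\|\hat f-Q\|_\nu\ge\inf_{f\in V_t}\|f-Q\|_\nu$.

*Proof.* A span method returns a point of $V_t$, by induction.

For a deterministic algorithm, we build an isometry $O$ as queries arrive. After $i$ queries, its domain contains all previous queries and answers. Its range is $V_i\oplus W_i$, where $W_i$ is a subspace of the padding of dimension at most $i$.

If the next query $x$ is outside the domain, map the direction of its new orthogonal component to a fresh padding direction. Then $Ox\in V_i\oplus W_{i+1}$, and the answers at $Ox$ lie in $V_{i+1}\oplus W_{i+1}$. Extend $O$ to have this range, and return the preimages of the answers.

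Treat the output as one more query, so that it is mapped into $V_t\oplus W_{t+1}$. Finally, extend $O$ to an orthogonal operator. The feature map $O^*\phi$ produces exactly the answers given. Since $\Sigma$ is block diagonal, the padding component cannot reduce the error. ∎

For the semi-gradient oracle, take $V_i=\operatorname{span}(AQ,\dots,A^iQ)$. Let $\mathcal P_t$ be the set of real polynomials of degree at most $t$ with $p(0)=1$. It remains to bound $\inf_{p\in\mathcal P_t}\|p(A)Q\|_\nu$ from below.

For finitely many $z_j\in\mathbb C$ and $x_j\ge0$, the minimax theorem gives

$$\max_{w\in\text{simplex}}\ \inf_{p\in\mathcal P_t}\sum_jw_jx_j|p(z_j)|^2=\inf_{p\in\mathcal P_t}\max_jx_j|p(z_j)|^2,\tag{8}$$

because the sum is linear in $w$ and convex in $p$.

### D.2 Proof of part (a)

**Lemma 19.** Let $0\le\varphi<\pi/2$ and $\alpha=2-2\varphi/\pi$. If a polynomial $q$ of degree at most $d\ge1$ has modulus at most $1$ on both segments $[0,1]e^{\pm i\varphi}$, then $|q'(0)|\le e(3d)^\alpha$.

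*Proof.* Bernstein's growth estimate for one segment gives $|q|\le(3+\sqrt8)^d\le6^d$ on the unit disc.

The segments cut the disc into sectors of opening at most $\alpha\pi$. Map each sector to a half-disc by a rotation and a power. In a half-disc, the harmonic measure of the semicircle at $y$ is at most $\frac4\pi|y|$. The maximum principle for $\log|q|$ therefore gives

$$\log|q(z)|\le\frac4\pi(\log6)\,d\,|z|^{1/\alpha}\le3d|z|^{1/\alpha}.$$

Apply Cauchy's estimate on $|z|=(3d)^{-\alpha}$. ∎

**The instance.** For each power of two $N$ and $1\le j\le N$, set

$$x_{N,j}=\frac12\Big(1+\cos\frac{(2j-1)\pi}{2N}\Big),\qquad\sigma_{N+j-1}=c_0N^{-1/\beta}x_{N,j}.$$

The state $(x,y)$ is uniform on the two-dimensional torus and moves to $(x,y+\theta)$, where $\theta=\arccos\gamma$. Let $\mathcal H$ consist of the functions

$$f_a(x,y)=\operatorname{Re}\sum_{k\ge1}a_k\sqrt{2\sigma_k}\,e^{i(kx+y)},\qquad\|f_a\|_{\mathcal H}^2=\sum_k|a_k|^2,$$

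with $a_k\in\mathbb C$, viewed as a real Hilbert space.

We have $\sigma_k\le2^{1/\beta}c_0k^{-1/\beta}$. Also $f_a=\operatorname{Re}(e^{iy}g(x))$ with $\|f_a\|_\infty=\|g\|_\infty$. On the unit ball of $\mathcal H$, the function $g$ lies in a Sobolev ball of order $m=1/(2\beta)>1/2$ and radius $O(\sqrt{c_0})$. A unit Sobolev ball on the circle has sup-norm entropy $O(u^{-1/m})$ (Birman and Solomjak, 1967). For small enough $c_0$, Assumption 3 therefore holds and $K(\omega,\omega)=2\sum_k\sigma_k\le1$.

In these coordinates, $\|f_a\|_\nu^2=\sum_k\sigma_k|a_k|^2$. The operator $A$ multiplies $a_k$ by

$$\sigma_k(1-\gamma e^{i\theta})=\sigma_k\sqrt{1-\gamma^2}\,e^{-i\varphi}.$$

**The bound.** Choose a power of two $N$ with $10t\le N<20t$. For $p\in\mathcal P_t$, put $q(z)=zp(z)^2$. It has degree at most $3t$ and $q'(0)=1$. Its coefficients are real, so its maximum modulus is the same on both segments. By Lemma 19, this maximum is at least $e^{-1}(9t)^{-\alpha}$.

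The function $u\mapsto q\big(e^{-i\varphi}(1+\cos u)/2\big)$ is a trigonometric polynomial of degree at most $3t$. Every $u\in[0,\pi]$ is within $\pi/(2N)$ of a node $(2j-1)\pi/(2N)$. Bernstein's derivative inequality and $3t\pi/(2N)\le1/2$ give

$$\max_jx_{N,j}\,|p(x_{N,j}e^{-i\varphi})|^2\ge\frac{(9t)^{-\alpha}}{2e}.$$

Take the maximizing weights $w_j$ in (8). Let $Q$ have coordinates $a_{N+j-1}=\sqrt{w_j}$, with all others zero. Then $\|Q\|_{\mathcal H}=1$. Since $\mathcal P_t$ is invariant under positive rescaling of the variable,

$$\inf_{p\in\mathcal P_t}\|p(A)Q\|_\nu^2\ge\frac{c_0}{2e}(20t)^{-1/\beta}(9t)^{-\alpha}.$$

Apply Lemma 18, padding with identically zero features. Padding and rotation leave the kernel and the chain unchanged. ∎

### D.3 Proof of part (b)

**Lemma 20.** Let $M$ be an invertible matrix and $U$ a contraction on $\mathbb R^D$. There is an on-policy problem with $K(\omega,\omega)\le1$ in which $\Sigma$ and $\Sigma_\times$ are the same positive multiple of $M^\top M$ and $M^\top UM$, respectively. The vector $Q$ can be chosen freely.

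*Proof.* By the singular value decomposition, $U=\mathbb EO$ for a random orthogonal matrix $O$. Let the state $s$ be uniform on the unit sphere and move to $O^\top s$. Take $f_\theta(s)=\langle M\theta,s\rangle/\|M\|$. ∎

Let $\mathbb D=\{z:|z-1|\le\gamma\}$. For $s,s'\ge0$,

$$s\mathbb D+s'\mathbb D=(s+s')\mathbb D,\qquad\mathbb S=\bigcup_{s\ge0}s\mathbb D,\qquad\{1/z:z\in\mathbb D\}=\frac{\mathbb D}{1-\gamma^2}.$$

On the closed unit disc define

$$\ell(w)=\Big[1-\Big(\frac{1+w}{1-w}\Big)^\alpha\Big]^{-1},\qquad z(w)=\frac{1-\gamma+2\gamma\ell(w)}\kappa+\Big(1-\frac1\kappa\Big)(1+\gamma)\ell(w),$$

with $\ell(1)=0$. The only pole is a simple one at $w=0$.

We claim that every boundary value $z(w)$ lies in $\sigma\mathbb D$ for some $\sigma\in[1/\kappa,1]$. This is clear at $w=1$. At other boundary points, $1/\ell\in1+\mathbb S$, which has two consequences.

- Since $\operatorname{Re}(1/\ell)\ge1$, we have $|2\ell-1|\le1$. Thus $1-\gamma+2\gamma\ell\in\mathbb D$.
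- Since $1-\gamma\in\mathbb D$, we have $(1-\gamma)/\ell\in s\mathbb D$ for some $s\ge1$. Inverting gives $(1+\gamma)\ell\in s^{-1}\mathbb D$.

Adding the two terms of $z(w)$ proves the claim.

Direct substitution shows that $z(w_0)=0$ at $w_0=(v-1)/(v+1)$. For $p\in\mathcal P_t$, the function $w^tp(z(w))$ is analytic in the disc and continuous on its closure. Hence

$$\max_{|w|=1}|p(z(w))|\ge w_0^t.$$

Polynomials of degree at most $t$ form a finite-dimensional space. By compactness, there are finitely many boundary values $z_j$ with $\max_j|p(z_j)|\ge w_0^t/2$ for all $p\in\mathcal P_t$.

Write $z_j=\sigma_j(1-\gamma u_j)$ with $\sigma_j\in[1/\kappa,1]$ and $|u_j|\le1$. On a direct sum of planes $\mathbb R^2\cong\mathbb C$, let $M$ multiply by $\sqrt{\sigma_j}$ and $U$ multiply by $u_j$. Take the weights $w_j$ from (8) with $x_j=1$, and give $Q$ the coordinates $\sqrt{w_j/\sigma_j}$. Then $\|p(A)Q\|_\nu\ge\frac12w_0^t\|Q\|_\nu$ for all $p\in\mathcal P_t$. Lemmas 20 and 18 finish the proof, with $M=U=I$ on the padding. ∎

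## E Proof of Theorem 10

*Proof of (a).* The target oracle gives $F$, and it gives products with $\Sigma$ by taking differences. Given $f$ and $\lambda$, put $e=f-Q$ and

$$x^*=(\Sigma+\lambda I)^{-1}(F(f)+\lambda f).$$

Then $e-x^*=(\Sigma+\lambda I)^{-1}(\gamma\Sigma_\times e-\lambda Q)$. Consequently

$$\|e-x^*\|_{[\lambda]}\le\rho\|e\|_{[\lambda]}+\sqrt\lambda\,\|Q\|_{\mathcal H}.$$

Compute $x$ with $\|x-x^*\|_{[\lambda]}\le\frac{1-\rho}4\|x^*\|_{[\lambda]}$, and replace $f$ by $f-x$. The new error satisfies

$$\|e^+\|_{[\lambda]}\le\frac{1+\rho}2\|e\|_{[\lambda]}+2\sqrt\lambda\,\|Q\|_{\mathcal H}.\tag{9}$$

With condition number at most $\kappa$, take $\lambda=0$. Conjugate gradients find $x$ using $O(\sqrt\kappa\log\frac2{1-\rho})$ products. By (9), $O((1-\rho)^{-1}\log(1/\epsilon))$ updates suffice.

Under Assumption 3, apply Proposition 17 to $\Sigma+\lambda I$, with $U=0$ and therefore exponent $2$. Since $\|x^*\|_{\mathcal H}^2\le\|x^*\|_{[\lambda]}^2/\lambda$, it finds $x$ using $C\lambda^{-1/(2+1/\beta)}$ products when $\lambda\le1$.

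Start at zero and use $\lambda_i=\tau^{2i}$ in update $i$, where $\tau=(3+\rho)/4$. Induction in (9) gives

$$\|e_i\|_{[\lambda_i]}\le\frac{8\tau^i}{1-\rho}\|Q\|_{\mathcal H}.$$

The costs form a geometric series. Squared error $C\lambda_i\|Q\|_{\mathcal H}^2$ is thus reached in $C\lambda_i^{-1/(2+1/\beta)}$ calls, which is the claimed rate.

*Proof of (b).* For the entropy bound, use Section D.2 with $\theta=0$. Then $\Sigma_\times=\Sigma$, so the Krylov spaces satisfy Lemma 18 for the full oracle. The same argument applies with $\varphi=0$ and exponent $2$.

For the condition-number bound, let $Z$ be the cyclic shift $Ze_j=e_{j+1}$ on $\mathbb R^D$. Put

$$a=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad M=I-aZ,\qquad U=(Z-aI)M^{-1}.$$

Since $(Z-aI)^\top(Z-aI)=M^\top M$, the matrix $U$ is orthogonal. The spectrum of $M^\top M$ lies in $[(1-a)^2,(1+a)^2]$, whose endpoints have ratio $\kappa$.

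In Lemma 20, both $\Sigma\propto M^\top M$ and $\Sigma_\times\propto M^\top(Z-aI)$ are cyclically tridiagonal. Moreover,

$$A\propto M^\top(I-\varrho Z),\qquad\varrho=\frac{a+\gamma}{1+a\gamma}=\frac{v-1}{v+1}.$$

Take $Q=\sum_{j=0}^{D-1}\varrho^je_j$. Then $b=AQ$ is a multiple of $e_0-ae_{-1}$. Lemma 18 applies to the full oracle with $V_i=\operatorname{span}(e_{-i},\dots,e_{i-1})$ and $M=U=I$ on the padding.

For large $D$, the Euclidean distance from $Q$ to $V_t$ is at least $\frac12\varrho^t\|Q\|_2$. Passing to relative error in $\|\cdot\|_\nu$ loses at most a factor $\sqrt\kappa$. ∎

## F Proof of Corollary 11

We have $F_\vartheta(f)=\Phi^*m(P)\Phi(f-Q)$, where $m(w)=(1-\gamma w)/(1-\vartheta\gamma w)$. This map sends the closed unit disc onto the disc with centre $m_0=(1-\vartheta\gamma^2)/(1-\vartheta^2\gamma^2)$ and radius $m_0\rho_\vartheta$.

On-policy, $P$ is a contraction on $L_2(\nu)$. Von Neumann's inequality gives $\|I-m(P)/m_0\|\le\rho_\vartheta$. Thus $F_\vartheta/m_0$ satisfies (2) and the hypotheses of Proposition 17 with $\rho_\vartheta$.

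For the lower bounds, choose $\theta$ in Section D.2 so that $\arg m(e^{i\theta})=-\arcsin\rho_\vartheta$. In Section D.3, construct $z_j$ with $\rho_\vartheta$ in place of $\gamma$, and choose $|u_j|\le1$ with $z_j=\sigma_jm(u_j)/m_0$. The remaining steps are unchanged. ∎

## G Proof of Theorem 12

Write $Q^k,V^k$ for the value functions of $\pi^k$, and $\langle\cdot,\cdot\rangle$ for the sum over actions. Define

$$\bar e_k(s)=\max_a|f^{(k)}-Q^k|(s,a),\qquad d_k=\mathbb E_{\nu^*}[V^{\pi^*}-V^k],\qquad D_k=\mathbb E_{\nu^*}\mathrm{KL}(\pi^*\|\pi^k).$$

Suppose for now that $\mathbb E_{\mu_0}\bar e_k\le\varsigma$ for every $k<k^*$.

**The actor.** Exponential tilting gives $I_k:=\langle f^{(k)},\pi^{k+1}-\pi^k\rangle\ge0$ at every state. The Bellman equations give

$$V^{k+1}-V^k=\sum_{j\ge0}(\gamma P^{\pi^{k+1}})^j\langle Q^k,\pi^{k+1}-\pi^k\rangle,$$

where $P^\pi$ is the state transition operator. The measure $\nu^*$ and all its images under transitions are at most $c^2\mu_0$. Hence

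$$d_k-d_{k+1}\ge\mathbb E_{\nu^*}I_k-\frac{2c^2\varsigma}{1-\gamma}.$$

The same Bellman identity for $\pi^*$, together with stationarity of $\nu^*$, gives $(1-\gamma)d_k=\mathbb E_{\nu^*}\langle Q^k,\pi^*-\pi^k\rangle$. The update rule gives

$$\gamma^{-k-1}\langle f^{(k)},\pi^*-\pi^{k+1}\rangle=\mathrm{KL}(\pi^*\|\pi^k)-\mathrm{KL}(\pi^*\|\pi^{k+1})-\mathrm{KL}(\pi^{k+1}\|\pi^k).$$

Therefore

$$(1-\gamma)d_k\le\gamma^{k+1}(D_k-D_{k+1})+\mathbb E_{\nu^*}I_k+2c^2\varsigma.$$

Eliminating $\mathbb E_{\nu^*}I_k$ yields

$$d_{k+1}+\gamma^{k+1}D_{k+1}\le\gamma(d_k+\gamma^kD_k)+\frac{4c^2\varsigma}{1-\gamma}.$$

Iterating,

$$d_{k^*}\le\gamma^{k^*}\Big(\frac1{1-\gamma}+\log|\mathcal A|\Big)+\frac{4c^2\varsigma}{(1-\gamma)^2}.$$

This is at most $\epsilon$ for $\varsigma=(1-\gamma)^2\epsilon/(8c^2)$ and a suitable $k^*=O(\log(1/\epsilon))$.

**The critic.** Condition on the past, and let $\nu_k$ be the law of $\omega_0$ in iteration $k$. The law of $\omega_1$ is at most $c^2\nu_k/(1-\iota)$. Assumption 1 thus holds with $\rho'=c\gamma/\sqrt{1-\iota}$, which is bounded away from $1$ for small $\epsilon$. Also,

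$$\mathbb E_{\mu_0}\bar e_k\le\sqrt{|\mathcal A|/\iota}\;\|f^{(k)}-Q^k\|_{\nu_k},$$

and clipping cannot increase the error.

Apply Theorem 7 with $\zeta=1/(20k^*)$ and

$$n=\Big\lceil\big(Ck^*R^2|\mathcal A|/(\iota\varsigma^2)\big)^{1+\beta}\Big\rceil=\tilde O(\epsilon^{-2-2\beta}).$$

For small $\epsilon$, a union bound gives the required accuracy in all iterations with probability at least $0.9$.

Finally, $\alpha(c\gamma)-\alpha(\rho')=O(\iota)$ and $\log n=O(1/\iota)$. Replacing $\rho'$ by $c\gamma$ therefore changes the step count only by a constant factor. Each critic uses $\tilde O(\epsilon^{-2\beta/(1+\alpha\beta)})$ evaluations, and multiplying by $k^*$ gives the stated totals. ∎
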